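# On the Optimal Number of Uploads for Training Ensembles in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated ensemble training, $M$ clients fit separate models that are coupled through a loss on their averaged logits over $N$ shared observations. With the coupling constants fixed, the methods of Parfenov et al. [2026] reach $\mathbb E\|\nabla F\|^2\le\varepsilon$ using $O(M/\varepsilon)$ uploads in total. We show that, for small $\varepsilon$, the optimal number under their assumptions is $\Theta(\sqrt M/\varepsilon)$. It drops to $\Theta(1/\varepsilon)$ when the loss is convex in the logits, as cross-entropy is, even though the models and local objectives remain non-convex. The second rate treats local computation as free. Both lower bounds apply to all randomized protocols. We also give a first-order method that, under unchanged assumptions, lowers the best known uplink from $O(\sqrt N/\varepsilon)$ to $\tilde O(\sqrt N M^{-1/4}/\varepsilon)$ logit vectors per client.

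## 1 Introduction

Ensembles suit federated learning because every client can keep a model of its own. To be trained jointly, however, the members must exchange predictions. Parfenov et al. [2026] study this cost for the objective

$$F(x)=\frac{\lambda}{N}\sum_{i=1}^N\mathcal L_i\big(\bar f_i(x)\big)+\sum_{m=1}^MF_m(x_m),\qquad \bar f_i(x)=\frac1M\sum_{m=1}^M f_{i,m}(x_m).\tag{1}$$

Here $x_m\in\mathbb R^d$ is the model of client $m$, $F_m$ is its private loss, and $f_{i,m}(x_m)\in\mathbb R^a$ is its logit vector on shared observation $i$.

Suppose the logits are $G$-Lipschitz, the losses are $L_{\mathcal L}$-smooth, the compositions $\mathcal L_i\circ\bar f_i$ are $L_{joint}$-smooth, and the initial gap is $\Delta$. Their guarantees are governed by

$$D=\lambda L_{\mathcal L}G^2/M,\qquad \Lambda=\lambda L_{joint}.$$

One can take $\Lambda=D$ for linear logits. In general $\Lambda$ also accounts for the curvature of the logits.

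Their sharpest bound in $N$ is $O(\sqrt N\Lambda\Delta/\varepsilon)$ logit vectors per client (`JPAGE*`, their Corollary E.1). The bounds for their compressed methods all contain a term of order at least $ND\Delta/\varepsilon$ (their Corollaries 3.1, 4.2, 4.3 and F.1). Every exchange involves all clients, so at fixed $D$ and $\Lambda$ the total cost is linear in $M$.

**Contributions.** We improve this dependence and determine the optimal number of uploads.

- For convex losses, $O(D\Delta/\varepsilon+M\log 2M)$ uploads suffice *in total* (Theorem 4.1, our main result). This divides the term $ND\Delta/\varepsilon$ by $M$ and removes $\Lambda$.
- Under the original assumptions, first-order methods achieve $O(M+\sqrt MD\Delta/\varepsilon)$ uploads (Theorem 3.1), or $\tilde O(N+\sqrt{ND\Lambda}\,M^{-1/4}\Delta/\varepsilon)$ logit vectors per client (Theorem 3.2).
- The leading terms of both upload counts are optimal up to absolute constants (Theorem 5.1).

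## 2 Brief Related Work

**Vertical federated learning.** Problem (1) has the structure of feature-partitioned learning. Earlier methods save communication through local steps [Liu et al., 2019], compression [Castiglia et al., 2022] and error feedback [Valdeira et al., 2024]. Chen et al. [2016] prove round lower bounds for convex objectives and restricted classes of algorithms.

**Variance reduction.** Section 3 uses the recursive estimator of `SARAH`, `SPIDER` and `PAGE` [Nguyen et al., 2017, Fang et al., 2018, Li et al., 2021]. Its $\sqrt N$ rate is optimal in component gradient calls [Peng et al., 2026]. Zhang and Xiao [2019] apply it to the inner value of a composition, and Theorem 3.1 is a short adaptation of that idea. Theorem 3.2 also uses multilevel debiasing [Giles, 2008, Blanchet and Glynn, 2015].

**Aggregative problems.** A convex function of a sum of many non-convex contributions is nearly a convex problem [Aubin and Ekeland, 1976]. Bonnans et al. [2023] turn this into a randomized method whose objective error is controlled when the contributions are bounded. We need a small gradient and assume no boundedness. Our method combines random block updates [Richtárik and Takáč, 2014] with accumulated quadratic penalties, a device from Borwein and Preiss [1987] that Allen-Zhu [2018] uses to make gradients small.

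**Lower bounds.** Our construction draws on chain functions [Carmon et al., 2020] and on pointer chasing, including its hidden form [Nisan and Wigderson, 1993, Assadi et al., 2019]. Giving each link a random owner is also used in oracle lower bounds [Zhou, 2026].

## 3 Classic Techniques Applied Across Clients

### 3.1 Preliminaries

The following are the five assumptions of Parfenov et al. [2026], with two merged. The loss may depend on the observation and the architecture on the client. All functions are differentiable.

**Assumption 3.1.** $F$ is $L$-smooth and $F(x^0)-\inf F\le\Delta$.

**Assumption 3.2.** Every $f_{i,m}$ is $G$-Lipschitz.

**Assumption 3.3.** Every $\mathcal L_i$ is $L_{\mathcal L}$-smooth.

**Assumption 3.4.** Every $\mathcal L_i\circ\bar f_i$ is $L_{joint}$-smooth.

**Definition 3.1.** In a *protocol*, client $m$ knows $F_m$ and its own logit maps. The losses, $x^0$ and a random seed are public. The server repeatedly selects a client, using the seed and everything received so far, and that client replies with one *upload*. Downlink is free. Finally each client outputs $\hat x_m$.

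The protocol *reaches accuracy $\varepsilon$* if $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon$. Its *volume* is the expected number of uploaded vectors in $\mathbb R^a$, divided by $M$.

As in Parfenov et al. [2026], our upper bounds count a real number as a fixed number of bits. Each of our uploads contains at most one *table*, meaning an element of $(\mathbb R^a)^N$.

Give tables the inner product $\frac1N\sum_i\langle z_i,z_i'\rangle$ and put

$$z_m(x_m)=\tfrac1M\big(f_{i,m}(x_m)\big)_{i\le N},\qquad z(x)=\sum_mz_m(x_m),\qquad \phi(z)=\frac\lambda N\sum_i\mathcal L_i(z_i).$$

The joint part of (1) is $\Phi=\phi\circ z$. The function $\phi$ is $\beta$-smooth with $\beta=\lambda L_{\mathcal L}$, and the Jacobian $J_m$ of $z_m$ has norm at most $G/M$. Thus $D=\beta G^2/M$.

### 3.2 Algorithms

Both methods in this section take the steps

$$x_m^{k+1}=x_m^k-\gamma\big(\hat g_m^k+\nabla F_m(x_m^k)\big),\qquad \gamma=\frac1{2L},\qquad 0\le k<K=\Big\lceil\frac{4L\Delta}{\varepsilon}\Big\rceil,\tag{2}$$

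and return a uniformly random one of $x^0,\dots,x^{K-1}$. The first method, Joint `SPIDER`, samples clients.

**Algorithm 1** `JSPIDER`, iteration $k$

1. If $T$ divides $k$, all clients upload their tables, and $h^k=z(x^k)$.
2. Otherwise select each client independently with probability $1/T$. The selected clients upload $z_m(x_m^k)-z_m(x_m^{k-1})$. The server adds $T$ times the sum of these uploads to $h^{k-1}$ to obtain $h^k$.
3. Broadcast $h^k$ and apply (2) with $\hat g_m^k=J_m(x_m^k)^*\nabla\phi(h^k)$.

When $N$ is large we also want to sample observations. Their errors average out only if they are unbiased, whereas $\nabla\mathcal L_i$ evaluated at a sampled mean is biased. The following construction removes the bias.

Suppose the server stores every client's table at a point $w$. Let $\ell=1+\lceil\log_2M\rceil$. For observation $i$ and current point $x$, set $Z_{-1}=\bar f_i(w)$ and $Z_{\ell-1}=\bar f_i(x)$. For $0\le l<\ell-1$, let $Z_l$ be $\bar f_i(w)$ plus the mean of $f_{i,m}(x_m)-f_{i,m}(w_m)$ over $2^l$ independent uniform clients. Draw independent Bernoulli variables $c_l$ with means $\pi_l=\min\{1,\theta2^{-l}\}$ and form

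$$\hat u_i=\nabla\mathcal L_i(Z_{-1})+\sum_{l=0}^{\ell-1}\frac{c_l}{\pi_l}\big[\nabla\mathcal L_i(Z_l)-\nabla\mathcal L_i(Z_{l-1})\big].\tag{3}$$

Only terms with $c_l=1$ require communication. This gives Multilevel Joint `SPIDER`.

**Algorithm 2** `MJSPIDER`, iteration $k$, with $t=k\bmod T_1$

1. If $t=0$, all clients upload their tables. Set $w=x^k$ and $\hat g^k=\nabla\Phi(x^k)$.
2. If $t>0$ and $T_2$ divides $t$, compute (3) independently for every $i$. Set $\hat g^k=\frac\lambda N\sum_i\partial\bar f_i(x^k)^\top\hat u_i$.
3. Otherwise put each $i$ in $I_k$ independently with probability $p$, collect its logits at $x^k$ and $x^{k-1}$, and set
$$\hat g^k=\hat g^{k-1}+\frac{\lambda}{pN}\sum_{i\in I_k}\big[\nabla(\mathcal L_i\circ\bar f_i)(x^k)-\nabla(\mathcal L_i\circ\bar f_i)(x^{k-1})\big].$$
4. Each client computes its block of $\hat g^k$ from the server's broadcasts and applies (2).

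### 3.3 Theoretical analysis

For both methods we bound the accumulated estimation error by the accumulated squared step length, which the descent inequality absorbs. The proofs are in Appendices A.1 and A.2.

**Theorem 3.1.** *Under Assumptions 3.1–3.3, Algorithm 1 with $T=\lceil\sqrt M/(2\gamma D)\rceil$ reaches accuracy $\varepsilon$ with at most $M+8\sqrt MD\Delta/\varepsilon$ uploads in expectation.*

**Theorem 3.2.** *Let Assumptions 3.1–3.4 hold. Put $\Lambda'=\min\{\Lambda,\ell D/\sqrt M\}$, $\tau_1=\sqrt{N/(\Lambda\Lambda')}$ and $\tau_2=\tau_1\Lambda'/\Lambda$, and choose*

$$T_j=\lceil\tau_j/\gamma\rceil,\qquad \theta=48\ell D^2\tau_1^2/N,\qquad p=\min\{1,8\gamma\tau_2\Lambda^2/N\}.$$

*Then Algorithm 2 reaches accuracy $\varepsilon$ with volume*

$$O\left(N+\frac\Delta\varepsilon\sqrt{N\Lambda\,\min\Big\{\Lambda,\frac{D\log 2M}{\sqrt M}\Big\}}\right).$$

**Discussion.** The first entry of the minimum recovers the bound for `JPAGE*`, which also needs the initial $N$ vectors. When $D\le\Lambda$, the second entry gains a factor of order at least $M^{1/4}/\sqrt{\log 2M}$. The iteration count is of the same order as for gradient descent.

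## 4 Linear Speedup for Convex Losses

### 4.1 Motivation

If all clients move together, the squared change in $z$ can be $M$ times the sum of their individual squared changes. Moving one client at a time avoids this factor. The danger is that the clients could gain much together while none can gain much alone. Convexity of $\phi$ rules this out, up to a quadratic penalty.

Small individual gains still do not imply a small gradient, because $F_m$ may be sharply curved. We therefore add that penalty to the objective. The current point is then nearly a *global* minimizer of the penalized problem, so $O(M)$ further uploads shrink the gains by a constant factor. Repeating this $O(\log M)$ times gives stationarity.

### 4.2 JABR: Joint Anchored Best Responses

Stage $s$ ends at an anchor $w^s$. Its objective is $F^s=\Phi+\sum_mF_m^s$, where

$$F_m^s(y)=F_m(y)+\beta\sum_{j<s}\|z_m(y)-z_m(w_m^j)\|^2.$$

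At a point $x$, client $m$ uses the local model

$$\psi_m^s(y;x)=F_m^s(y)-F_m^s(x_m)+\big\langle\nabla\phi(z(x)),z_m(y)-z_m(x_m)\big\rangle+\frac\beta2\|z_m(y)-z_m(x_m)\|^2.$$

It needs only the table $\nabla\phi(z(x))$ from the server to form this model.

**Algorithm 3** `JABR`

1. Set $x=x^0$ and $S=\lceil\log_2M\rceil$. All clients upload their tables.
2. For $s=0,\dots,S$, draw $\tau$ uniformly from $\{0,\dots,K_s-1\}$, perform the following update $\tau$ times, and then set $w^s=x$.
   - Send $\nabla\phi(z(x))$ to a uniformly random client $m$.
   - The client finds $y$ with $\psi_m^s(y;x)\le\frac12\inf\psi_m^s(\cdot\,;x)$.
   - It sets $x_m=y$ and uploads its new table.
3. Broadcast $\nabla\phi(z(w^S))$. Each client forms
$$\chi_m(y)=\psi_m^S(y;w^S)+\frac\beta2\|z_m(y)-z_m(w_m^S)\|^2$$
and outputs $\hat x_m$ with $\chi_m(\hat x_m)\le0$ and $\|\nabla\chi_m(\hat x_m)\|^2\le\varepsilon/(4M)$.

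Appendix A.3 shows that the required points exist and proves the following guarantee.

**Theorem 4.1.** *Let Assumptions 3.2 and 3.3 hold, let $F(x^0)-\inf F\le\Delta$, and let every $\mathcal L_i$ be convex. Take $K_0=\lceil1296D\Delta/\varepsilon\rceil$ and $K_s=8M$ for $s\ge1$. Then Algorithm 3 reaches accuracy $\varepsilon$, and all clients together make at most*

$$1296\,\frac{D\Delta}{\varepsilon}+M+8M\lceil\log_2M\rceil$$

*uploads. Its volume is $O\big(N\log2M+ND\Delta/(M\varepsilon)\big)$.*

**Discussion.** Neither $L$ nor $L_{joint}$ appears, and neither needs to be finite. Once $M\ge D\Delta/\varepsilon$, the average client uploads only $O(\log 2M)$ times. Total downlink has the same order as total uplink, because each update contacts one client.

The price is in step 2. A client must achieve half of the best possible decrease of its model, which is in general a non-convex problem.

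## 5 Matching Lower Bounds

We hide a path among many decoy edges held by the clients, so that every approximate stationary point reveals the end of the path.

With a non-convex loss, half of the clients can amplify the signal of a single other client. The path then has $\Omega(D\Delta/(\sqrt M\varepsilon))$ edges, and finding the owner of each takes $\Omega(M)$ uploads. With a convex loss, we give each pair of clients its own path of $\Omega(D\Delta/(M\varepsilon))$ edges. The proof is in Appendix A.4.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $M\ge4$, $N\ge1$, $b\ge2$ and $D\Delta/\varepsilon\ge CM$. For each part below there are a finite $L$ and dimensions $a,d\le(D\Delta/\varepsilon)^C\log b$ for which it holds. Consider protocols with $b$-bit uploads, and instances with linear logits that satisfy Assumptions 3.1–3.4 with $\Lambda=D$.*

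1. *A protocol that reaches accuracy $\varepsilon$ on all these instances makes at least $c\sqrt MD\Delta/\varepsilon$ uploads in expectation on one of them.*
2. *A protocol that does so on those with convex losses makes at least $cD\Delta/\varepsilon$ uploads in expectation on one of them.*

**Discussion.** The theorem allows unlimited local computation, adaptive selection of clients and arbitrary message contents. Since $a$ grows only logarithmically with $b$, one upload may be far longer than a table. Part 1 matches Theorem 3.1. Part 2 matches Theorem 4.1 whenever $D\Delta/\varepsilon\gtrsim M\log M$. In particular, convexity cannot be dropped from Theorem 4.1.

## 6 Conclusion

At high accuracy, federated ensemble training takes $\Theta(\sqrt MD\Delta/\varepsilon)$ uploads for smooth losses and $\Theta(D\Delta/\varepsilon)$ for smooth convex losses. Sampling clients as well as observations also improves the best known volume without new assumptions. Appendix B collects the bounds.

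## 7 Limitations and future work

**Implementation.** `JABR` is a result about communication, and its local problems may be computationally hard. Its uploads are sequential. We do not analyze rounding errors, and we report no experiments.

**Scope of optimality.** The lower bounds count uploads requested by the server, so a client cannot signal for free. They use large $L$ and a growing logit dimension. We do not determine the optimal volume jointly in $M$ and $N$, and we do not claim that the factor $M^{-1/4}$ in Theorem 3.2 is tight.

## References

Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

S. Assadi, Y. Chen, S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. *STOC*, 2019.

J.-P. Aubin, I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.*, 1976.

J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

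J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. *SIAM J. Optim.*, 2023.

J. Borwein, D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. AMS*, 1987.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

T. Castiglia et al. Compressed-VFL: Communication-efficient learning with vertically partitioned data. arXiv:2206.08330, 2022.

Z. Chen, L. Luo, Z. Zhang. Communication lower bounds for distributed convex optimization: Partition data on features. arXiv:1612.00599, 2016.

C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

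Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

Y. Liu et al. A communication efficient collaborative learning framework for distributed features. arXiv:1912.11187, 2019.

L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

V. Parfenov, M. Aleksandrov, D. Medyakov, D. Bylinkin, A. Beznosikov. On communication-efficient training of ensembles in federated learning. *NeurIPS*, 2026. arXiv:2612.20578.

Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

P. Richtárik, M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Math. Program.*, 2014.

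P. Valdeira, J. Xavier, C. Soares, Y. Chi. Communication-efficient vertical federated learning via compressed error feedback. arXiv:2406.14420, 2024.

J. Zhang, L. Xiao. Multi-level composite stochastic optimization via nested variance reduction. arXiv:1908.11468, 2019.

Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

## A Missing proofs

### A.1 General inequalities

Each algorithm has finitely many random outcomes, so all its expectations are finite. For iteration (2), write $\mathcal S=\sum_{k<K}\mathbb E\|x^{k+1}-x^k\|^2$. Note that $\gamma(K-1)\le2\Delta/\varepsilon$.

**Lemma A.1.** *If $\sum_{k<K}\mathbb E\|\hat g^k-\nabla\Phi(x^k)\|^2\le\mathcal S/(2\gamma^2)$, then (2) reaches accuracy $\varepsilon$.*

*Proof.* Lemma 2 of Li et al. [2021], for an $L$-smooth $F$ and $\gamma=1/(2L)$, states that

$$F(x^{k+1})\le F(x^k)-\frac\gamma2\|\nabla F(x^k)\|^2-\frac1{4\gamma}\|x^{k+1}-x^k\|^2+\frac\gamma2\|\hat g^k-\nabla\Phi(x^k)\|^2.$$

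Summing and taking expectations gives $\frac1K\sum_k\mathbb E\|\nabla F(x^k)\|^2\le2\Delta/(\gamma K)\le\varepsilon$. ∎

**Lemma A.2.** *Let $y_j^k$ be random vectors. Let $c_j^k$ be Bernoulli($p$) coins, independent of one another and of the history up to and including $y^k$. Set $h^k=\sum_jy_j^k$ when $T$ divides $k$, and otherwise $h^k=h^{k-1}+p^{-1}\sum_jc_j^k(y_j^k-y_j^{k-1})$. Over any fixed horizon,*

$$\sum_k\mathbb E\Big\|h^k-\sum_jy_j^k\Big\|^2\le(T-1)(p^{-1}-1)\sum_{k\ge1}\sum_j\mathbb E\|y_j^k-y_j^{k-1}\|^2.$$

*Proof.* The vectors $(c_j^k/p-1)(y_j^k-y_j^{k-1})$ are pairwise orthogonal in $L^2$. Their second moments are $(p^{-1}-1)\mathbb E\|y_j^k-y_j^{k-1}\|^2$. The error at time $k$ is the sum of those generated since the last multiple of $T$, and each occurs in at most $T-1$ errors. ∎

### A.2 Guarantees for JSPIDER and MJSPIDER

*Proof of Theorem 3.1.* We have $\|\hat g^k-\nabla\Phi(x^k)\|^2\le(\beta^2G^2/M)\|h^k-z(x^k)\|^2$. Apply Lemma A.2 with $y_m^k=z_m(x_m^k)$ and $p=1/T$. The total squared error is at most

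$$\frac{\beta^2G^2}{M}(T-1)^2\frac{G^2}{M^2}\mathcal S=\frac{(T-1)^2D^2}{M}\mathcal S\le\frac{\mathcal S}{4\gamma^2}.$$

Lemma A.1 applies. The expected number of uploads is at most $M+2M(K-1)/T\le M+8\sqrt MD\Delta/\varepsilon$. ∎

*Proof of Theorem 3.2.* For $-1\le l\le\ell-1$, Assumption 3.2 gives

$$\mathbb E\|Z_l-\bar f_i(x)\|^2\le2^{-l}G^2\|x-w\|^2/M.$$

Hence $\mathbb E\|Z_l-Z_{l-1}\|^2\le6\cdot2^{-l}G^2\|x-w\|^2/M$.

Given the $Z_l$, the mean of (3) telescopes to $\nabla\mathcal L_i(\bar f_i(x))$. The coins are independent and $\pi_l^{-1}-1\le2^l/\theta$, so

$$\mathbb E\|\hat u_i-\nabla\mathcal L_i(\bar f_i(x))\|^2\le\frac{6\ell L_{\mathcal L}^2G^2}{M\theta}\|x-w\|^2.$$

These errors are centered and independent across $i$, and $\|\partial\bar f_i\|\le G/\sqrt M$. Step 2 therefore has conditional mean squared error at most

$$\frac{6\ell D^2}{N\theta}\|x-w\|^2=\frac{\|x-w\|^2}{8\tau_1^2}.$$

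Split $\hat g^k-\nabla\Phi(x^k)$ into the error made at the latest execution of step 1 or 2 and the sampling error accumulated since then.

Within a period of length $T_1$, at most $T_1-1$ iterations carry an error of the first kind. For each of them, $\|x-w\|^2$ is at most $T_1-1$ times the sum of squared steps in that period. Since $T_1-1\le\tau_1/\gamma$, these errors contribute at most $\mathcal S/(8\gamma^2)$.

For the second kind, apply Lemma A.2 in each period with $y_i^k=\frac\lambda N\nabla(\mathcal L_i\circ\bar f_i)(x^k)$. The contribution is at most

$$(T_2-1)(p^{-1}-1)\frac{\Lambda^2}{N}\mathcal S\le\frac{\mathcal S}{8\gamma^2}.$$

The inequality $\|e+e'\|^2\le2\|e\|^2+2\|e'\|^2$ now verifies the hypothesis of Lemma A.1.

It remains to count the volume.

- Step 1 contributes at most $N+2N\Delta/(\varepsilon\tau_1)$.
- Step 3 contributes at most $2Np(K-1)\le32\tau_2\Lambda^2\Delta/\varepsilon$.
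- Step 2 occurs only if $\Lambda'<\Lambda$, and at most $2\Delta/(\varepsilon\tau_2)$ times. One evaluation of (3) needs at most $\sum_l\pi_l2^{l+1}\le2\ell\theta$ vectors in expectation. One execution therefore has volume at most $2\ell\theta N/M=96\Lambda'^2\tau_1^2$.

The sum is at most $N+226\sqrt{N\Lambda\Lambda'}\,\Delta/\varepsilon$. ∎

### A.3 Guarantees for JABR

*Proof of Theorem 4.1.* Define a pseudometric and the total available gain by

$$\rho(x,y)^2=\sum_m\|z_m(x_m)-z_m(y_m)\|^2,\qquad \Gamma^s(x)=-\sum_m\inf\psi_m^s(\cdot\,;x)\ge0.$$

If $y$ differs from $x$ only in block $m$, smoothness of $\phi$ gives

$$F^s(y)-F^s(x)\le\psi_m^s(y_m;x).\tag{4}$$

For arbitrary $y$, convexity of $\phi$ gives

$$F^s(y)-F^s(x)+\frac\beta2\rho(y,x)^2\ge\sum_m\psi_m^s(y_m;x)\ge-\Gamma^s(x).\tag{5}$$

*The steps are well defined.* By (4) and $F^s\ge\inf F$, each local model is bounded below. It vanishes at $x_m$, so the point required in step 2 exists.

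The function $\chi_m$ is also bounded below, and it vanishes at $w_m^S$. For $\eta>0$, take a minimizer of the coercive function $\chi_m(y)+\eta\sqrt{1+\|y-w_m^S\|^2}$. It satisfies $\chi_m\le0$ and $\|\nabla\chi_m\|\le\eta$, as step 3 requires.

*The gains decay.* Write $\Gamma_s=\Gamma^s(w^s)$. By (4), an update never increases $F^s$, and its conditional expected decrease is at least $\Gamma^s(x)/(2M)$. Suppose stage $s$ starts at $x'$, and continue it hypothetically for $K_s$ updates. Telescoping and averaging over the independent stopping index gives

$$\mathbb E[\Gamma_s\mid\text{earlier stages}]\le\frac{2M}{K_s}\big(F^s(x')-\inf F^s\big).\tag{6}$$

Since $F^{s+1}=F^s+\beta\rho(\cdot,w^s)^2$, inequality (5) implies, for every $y$,

$$F^{s+1}(y)-F^{s+1}(w^s)\ge-\Gamma_s+\frac\beta2\rho(y,w^s)^2.\tag{7}$$

Stage $s+1$ therefore starts within $\Gamma_s$ of its infimum. By (6),

$$\mathbb E\Gamma_s\le4^{-s}\,\frac{2M\Delta}{K_0}.$$

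*The anchors converge.* Put $w^{S+1}=\hat x$ and $\rho_s=\rho(w^{s+1},w^s)$. For $s<S$, monotonicity of stage $s+1$ and (7) give $\rho_s^2\le2\Gamma_s/\beta$. The same bound holds for $s=S$, because

$$0\ge\sum_m\chi_m(\hat x_m)\ge-\Gamma_S+\frac\beta2\rho_S^2.$$

Consequently,

$$\sqrt{\mathbb E\rho_s^2}\le2^{-s}\bar\rho,\qquad \bar\rho=\sqrt{\frac{4M\Delta}{\beta K_0}}.\tag{8}$$

*The output is stationary.* Differentiating $\chi_m$ yields

$$\nabla_mF(\hat x)=\nabla\chi_m(\hat x_m)+J_m(\hat x_m)^*\Big[\nabla\phi(z(\hat x))-\nabla\phi(z(w^S))-2\beta\sum_{s=0}^S\big(z_m(\hat x_m)-z_m(w_m^s)\big)\Big].$$

We have $\|z(\hat x)-z(w^S)\|\le\sqrt M\rho_S$ and $\sum_s\rho(\hat x,w^s)\le\sum_s(s+1)\rho_s$. Stacking the $M$ blocks gives

$$\|\nabla F(\hat x)\|\le\frac{\sqrt\varepsilon}2+\frac{\beta G}{M}\Big[M\rho_S+2\sum_{s=0}^S(s+1)\rho_s\Big].$$

Apply Minkowski's inequality and (8), using $M2^{-S}\le1$ and $\sum_{s\ge0}(s+1)2^{-s}=4$:

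$$\sqrt{\mathbb E\|\nabla F(\hat x)\|^2}\le\frac{\sqrt\varepsilon}2+\frac{9\beta G\bar\rho}{M}=\frac{\sqrt\varepsilon}2+18\sqrt{\frac{D\Delta}{K_0}}\le\sqrt\varepsilon.$$

There are at most $M+(K_0-1)+8MS$ uploads. ∎

### A.4 Proof of the lower bounds

**The planted path problem.** There are two groups of $g$ players. One is responsible for the odd levels $t\in\{1,\dots,R\}$ and the other for the even levels.

Put $v_0=1$. Independently for each $t$, draw a uniform label $v_t\in[Q]$ and a uniform owner $m_t$ from the group of level $t$. For each level of its group, every player receives a list of $B$ independent uniform pairs from $[Q]^2$. One uniformly chosen entry in the level-$t$ list of $m_t$ is then overwritten with $(v_{t-1},v_t)$.

Players see their own lists and all uploads. At the end, each guesses $v_R$.

**Lemma A.3.** *Let $R\ge32$, $B\ge C_0(gR)^3b$ and $100g\le Q\le2^b$, where $C_0$ is a large absolute constant. After at most $gR/16$ uploads of $b$ bits, player $m_R$ guesses correctly with probability at most $1/10$.*

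*Proof.* Fix the protocol's randomness. Let the $g$ players of level $R$ upload their guesses, and pad the protocol to $K=\lfloor gR/8\rfloor$ uploads $y_1,\dots,y_K$.

Define the progress by $t_0=0$, with $t_j=t_{j-1}+1$ if the $j$th speaker is $m_{t_{j-1}+1}$ and $t_j=t_{j-1}$ otherwise. Consecutive levels belong to different groups, so the $j$th speaker is never $m_{t_j+1}$.

Let $\mu_{m,t}$ be the law of player $m$'s input when only levels up to $t$ are planted. At step $j$, let $m$ be the speaker and $A$ the set of its inputs consistent with its earlier uploads. Given all owners and labels, the inputs are independent. Thus $y_j$ is generated from an input with law $\mu_{m,R}(\cdot\mid A)$.

Define an *ideal experiment* that uses $\mu_{m,t_j}(\cdot\mid A)$ instead. It sends a fixed message if $A$ is null.

*Success in the ideal experiment.* Here the protocol learns about the next owner only by testing speakers one at a time. Conditionally on the past, each level takes at least $g/2$ uploads with probability at least $1/2$. If $t_K=R$, at most $R/4$ levels took that long. By Hoeffding's inequality, this has probability at most $e^{-R/8}<0.02$.

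If $t_K<R$, then $v_R$ is still uniform, and it is among the guesses with probability at most $g/Q\le0.01$.

*Comparison with the real experiment.* Fix the owners and a prefix $y_{<j}$. These determine $m$, $A$ and $t=t_j$. Fix also $v_1,\dots,v_t$, and put $\mu=\mu_{m,t}$.

Let $\vartheta$ be the tuple of pairs planted in $m$'s lists above level $t$, and write $\mu^\vartheta=\mu_{m,R}$. Those levels have equal parity and are at least $t+2$. Hence $\vartheta$ is uniform when $v_{t+1},\dots,v_R$ are, and then $\mathbb E_\vartheta\mu^\vartheta=\mu$.

Call the step *light* if $\mu(A)<2^{-Kb-7}$. Given the owners and $v_{\le t}$, the real probability of the prefix is at most $\mu(A)$. There are at most $2^{Kb}$ prefixes, so the real experiment has a light step with probability at most $2^{-7}$.

Next, every set $A'$ with $\mu(A')>0$ satisfies

$$\mathbb E_\vartheta|\mu^\vartheta(A')-\mu(A')|\le\mu(A')\sqrt{\frac{2\ln(1/\mu(A'))}{B}}.\tag{9}$$

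To prove this, generate the joint law by drawing the input from $\mu$ and reading $\vartheta$ at a uniform position of each relevant list. For fixed positions, their $B$ cyclic shifts read disjoint tuples, which are independent under $\mu$. After conditioning on $A'$, the relative entropies of these tuples from uniform sum to at most $\ln(1/\mu(A'))$, by superadditivity. By convexity, the conditional law of $\vartheta$ has relative entropy at most $B^{-1}\ln(1/\mu(A'))$. Its density is $\mu^\vartheta(A')/\mu(A')$, so Pinsker's inequality gives (9).

Partition $A$ into at most $2^b$ sets $A_y$ according to the next message. The total variation distance between the real and ideal message laws is at most

$$\sum_y|\mu^\vartheta(A_y)-\mu(A_y)|/\mu(A).$$

At a step that is not light, (9) and Jensen's inequality bound its mean over uniform $\vartheta$ by $\sqrt{2(Kb+7+b)/B}$.

Couple the experiments maximally, one upload at a time, with the same owners and labels. The probability of agreeing on a given history is at most its ideal probability, under which $\vartheta$ is conditionally uniform. The experiments therefore differ with probability at most

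$$2^{-7}+K\sqrt{2(Kb+7+b)/B}<0.02$$

for large $C_0$. Adding the three error probabilities proves the lemma. ∎

**A smooth encoding.** The *labels of layer $t$* are the second entries of the level-$t$ lists and the first entries of the level-$(t+1)$ lists. Layer $0$ also contains $v_0$. Call an input *clean* if the only repetitions within a layer are the planted ones. This fails with probability at most $2(R+1)g^2B^2/Q$.

Put $\kappa=1/(200g^2)$. Choose $Q$ unit vectors in $\mathbb R^n$ whose pairwise inner products have magnitude at most $\kappa$. Normalized random sign vectors show that $n=O(\kappa^{-2}\log Q)$ suffices. In $E=(\mathbb R^n)^{R+1}$, let $\xi_{t,v}$ be the $v$th vector placed in block $t$.

Let $P_{m,t}$ be the convex hull of $0$ and the vectors $\xi_{t-1,v}+\xi_{t,v'}$, for $(v,v')$ in the level-$t$ list of $m$. Let $P_m=\sum_tP_{m,t}$, summed over the levels of $m$'s group. For $p\in E^{2g}$ define

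$$H_0(p)=-\Big\langle\xi_{0,v_0},\sum_mp_m\Big\rangle-\sum_{m<m'}\langle p_m,p_{m'}\rangle,\qquad H(p)=H_0(p)+\frac W2\sum_m\operatorname{dist}(p_m,P_m)^2.$$

The function $H$ is $(W+2g)$-smooth, and $H(0)=0$.

**Lemma A.4.** *For $W$ large enough in terms of $g$ and $R$, every clean input has $H\ge-3R$. If moreover $\max_m\|\nabla_mH(p)\|\le1/50$, then $v_R$ is the unique maximizer of $v\mapsto\langle p_{m_R},\xi_{R,v}\rangle$.*

*Proof.* Let $q$ be the projection of $p$ onto $\prod_mP_m$, and put $e=p-q$. In each block, equal labels contribute at most $1$ to $-H_0(q)$, and unequal labels contribute at most $2g^2\kappa$. Thus $H_0(q)\ge-2R$.

The norm of $\nabla H_0(q)$ is bounded in terms of $g$ and $R$, and $\|\nabla^2H_0\|\le2g$. For large $W$ it follows that

$$H(p)\ge-2R-\|\nabla H_0(q)\|\|e\|+(W/2-g)\|e\|^2\ge-3R.$$

Now assume the gradient condition. Since $\nabla H(p)=\nabla H_0(p)+We$, we have $(W-2g)\|e\|\le\sqrt{2g}+\|\nabla H_0(q)\|$. For large $W$, both $\|e\|$ and $\|\nabla H_0(p)-\nabla H_0(q)\|$ are therefore at most $1/50$. The vector $e_m$ is normal to $P_m$ at $q_m$, so

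$$\langle-\nabla_mH_0(q),q_m'-q_m\rangle\le\tfrac1{25}\|q_m'-q_m\|\qquad\text{for all }q_m'\in P_m.\tag{10}$$

Write $q_m=\sum_tq_{m,t}$, and express each $q_{m,t}$ as a convex combination of the generators of $P_{m,t}$. Let $s_t$ be the weight of the planted pair in $q_{m_t,t}$. Put $s_0=1$ and $s_{R+1}=0$.

Take $m=m_t$. In each block, $-\nabla_mH_0(q)=\xi_{0,v_0}+\sum_{m'\ne m}q_{m'}$ is a nonnegative combination of the chosen unit vectors with total weight at most $2g$. By cleanness, its inner product with the planted generator of $P_{m,t}$ is within $4g\kappa$ of $s_{t-1}+s_{t+1}$. Its inner product with any other generator is within $4g\kappa$ of $0$.

Replace $q_{m,t}$ by the planted generator, a move of length less than $3$. Inequality (10) gives

$$(1-s_t)s_{t-1}\le\tfrac3{25}+8g\kappa\le0.16.$$

By induction, $s_t\ge0.8$ for all $t\le R$. Since $\|e\|\le1/50$, the inner product $\langle p_{m_R},\xi_{R,v}\rangle$ exceeds $1/2$ for $v=v_R$ and is below $1/2$ for every other $v$. ∎

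*Proof of Theorem 5.1.* Make all $N$ observations identical, so that a table is a single vector, and set $x^0=0$.

For the values of $g$ and $R$ chosen below, take $B=\lceil C_0(gR)^3b\rceil$ and $Q=400MRg^2B^2$. Raising $b$ to $O(\log MR)$ if necessary ensures $Q\le2^b$. An input is then clean with probability at least $1-1/(100M)$. For large $C$ we have $R\ge32$, and the dimensions satisfy the stated bound.

Let $C_1$ be a large absolute constant. Let $U$ be the worst-case expected number of uploads of the given protocol.

*Part 1.* Put $g=\lfloor M/4\rfloor$. Use $2g$ clients as players and the remaining $r\ge M/2$ as relays. Set

$$\omega=\frac{C_1\varepsilon\sqrt M}{D},\qquad R=\Big\lfloor\frac{\Delta}{3\omega}\Big\rfloor,\qquad \sigma^2=\frac{\omega M}{D\sqrt r}.$$

The logit space is $E\times E$, with the $\beta$-smooth loss $\phi(z,z')=-\beta\langle z,z'\rangle$.

A player has $x_m=\sigma p_m$, $z_m=\frac GM(x_m,0)$ and

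$$F_m=\omega\Big[\tfrac12\|p_m\|^2-\langle\xi_{0,v_0},p_m\rangle+\tfrac W2\operatorname{dist}(p_m,P_m)^2\Big].\tag{11}$$

A relay has $x_m=\sigma u_m/\sqrt r$, $z_m=\frac GM(0,x_m)$ and $F_m=\frac{\omega}{2r}\|u_m\|^2$.

With $\Sigma=\sum_mp_m$, expanding the squares gives

$$F=\omega H(p)+\frac{\omega}{2r}\sum_{\text{relays}}\|u_m-\Sigma\|^2.$$

For clean inputs, Lemma A.4 gives $F(0)-\inf F\le3R\omega\le\Delta$. The logits are linear and $G$-Lipschitz, so all assumptions hold with $\Lambda=D$.

Let $\bar u$ be the mean of the $u_m$. The relay blocks of $\nabla F$ have combined norm at least $\frac\omega\sigma\|\bar u-\Sigma\|$. A player's block is $\frac\omega\sigma(\nabla_mH+\Sigma-\bar u)$. Therefore

$$\max_m\|\nabla_mH\|\le2\frac\sigma\omega\|\nabla F\|.$$

Since $(\omega/\sigma)^2\ge C_1\varepsilon/\sqrt2$, the output satisfies $\mathbb E\max_m\|\nabla_mH\|^2\le6/C_1$. By Markov's inequality and Lemma A.4, player $m_R$ recovers $v_R$ with probability at least $0.9$ on every clean input.

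Relays have no private input, so the players can simulate them. If $U<gR/160$, stop the protocol after $gR/16$ uploads. It still succeeds with probability at least $0.99\cdot0.8$, contradicting Lemma A.3. Hence

$$U\ge gR/160=\Omega(\sqrt MD\Delta/\varepsilon).$$

*Part 2.* Form $\lfloor M/2\rfloor$ pairs of clients. Give pair $k$ an independent planted path input with $g=1$, and let $H^{(k)}$ be its function. A leftover client has zero logits and zero local loss. Set

$$\omega=\frac{C_1\varepsilon}{D},\qquad R=\Big\lfloor\frac{\Delta}{3M\omega}\Big\rfloor,\qquad \sigma^2=\frac{\omega M}{D}.$$

The logit space has one copy of $E$ per pair, and $\phi(z)=\frac\beta2\|z\|^2$. In its copy, the pair $(m,m')$ contributes $\frac GM(x_m-x_{m'})$, where each $x_m=\sigma p_m$. Use the local losses (11) with $-\frac12\|p_m\|^2$ in place of $\frac12\|p_m\|^2$. Then

$$F=\omega\sum_kH^{(k)},\qquad \|\nabla F\|^2=\frac{\omega D}{M}\sum_k\|\nabla H^{(k)}\|^2.$$

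With probability at least $0.99$ all inputs are clean, and then all assumptions hold. On that event, a uniformly random pair $k$ has $\mathbb E\|\nabla H^{(k)}\|^2\le3/C_1$ and makes at most $3U/M$ uploads in expectation.

Two players can place their own input in pair $k$ and simulate everything else from public randomness. If $U<MR/480$, they stop after $R/16$ of their own uploads. By Markov's inequality and Lemma A.4, they succeed with probability at least $0.99\cdot0.8$, contradicting Lemma A.3. Hence

$$U\ge MR/480=\Omega(D\Delta/\varepsilon).\qquad∎$$

## B Comparing Upload Counts and Volume

Table 1 lists the coefficient of $\Delta/\varepsilon$ in each bound, omitting absolute constants and terms independent of $\varepsilon$. The first two rows show the smallest values that the guarantees of Parfenov et al. [2026] allow.

**Table 1.** Communication needed to reach accuracy $\varepsilon$.

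| Method | Uploads, all clients | Volume per client |
|---|---|---|
| `JEF21`, `CJSAGA`, `CJPAGE`, `CJPAGE*` | $M(\Lambda+D)$ | $ND$ |
| `JPAGE*` | $M\Lambda$ | $\sqrt N\Lambda$ |
| `JSPIDER` | $\sqrt MD$ | $ND/\sqrt M$ |
| `MJSPIDER` | not optimized | $\sqrt{N\Lambda\min\{\Lambda,D\log(2M)/\sqrt M\}}$ |
| `JABR` (convex loss, local solver) | $D$ | $ND/M$ |
| Lower bound, smooth loss | $\sqrt MD$ | not determined |
| Lower bound, smooth convex loss | $D$ | not determined |
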